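\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Tree{\mathbb{T}}
\def\Cube{\mathbb{B}}
\def\sfa{\mathsf{a}}
\def\sfm{\mathsf{m}}
\def\Group{\mathsf{Group}}
\def\Learn{\mathsf{Learn}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand\thirdlevel[1]{\medskip\noindent{\bf #1}}

\title{Learning Noisy Latent Trees of Unknown Structure without Rank Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study latent tree models over a fixed alphabet whose transition probabilities are bounded below by a constant. The tree has bounded degree and is unknown, and only its $n$ leaves are observed. We give an algorithm, Seeded Recursive Grouping, that learns every such model in total variation from independent samples in time $2^{n^{o(1)}}$. It needs no rank, non-redundancy, correlation or identifiability condition. Without the lower bound on the transition probabilities the problem contains learning parity with noise, for which the best known running time is $2^{O(n/\log n)}$. The algorithm also recovers the tree whenever its splits are the only bipartitions of the leaves across which the distribution is close to low rank. The main ingredients are a determinant test that groups leaves without crossing a given unknown edge, and an inequality showing that independent observations cannot carry information far through a noisy tree.
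\end{abstract}

\section{Introduction}

A latent tree model explains the dependence among observed variables by a tree of hidden ones. Such models describe molecular evolution, hidden Markov processes, and the hierarchical structure of images and text. The basic learning problem is to recover the model from samples of its leaves when the tree is not given.

Nearly all guarantees for this problem assume that the transition matrices have full rank. Log-determinants of pairwise moments then form a tree metric, and quartet tests recover the tree~\cite{ESSW,MR,CTAW}. Anandkumar, Chaudhuri, Hsu, Kakade, Song and Zhang~\cite{ACHKSZ} carried this approach to general multivariate linear models, under a rank condition, a non-redundancy condition and a correlation condition. For binary variables no such conditions are needed~\cite{CGG,CDDK}. For larger alphabets the rank condition excludes, among others, every model with more hidden than observed states.

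The usual justification for the rank condition is due to Mossel and Roch~\cite{MR}: singular models with four states can encode parity with noise, for which the best known algorithm takes time $2^{O(n/\log n)}$~\cite{BKW}. Their construction carries a running parity without error along a path of length $n$. In most applications every edge is noisy. We ask whether the exponential barrier survives in that case.

Noise does not make the problem local. A tree can protect its hidden states with an error-correcting code. Koehler and Mossel~\cite{KM} describe models, which can be taken to have positive transition matrices, in which all the leaves together determine the root with high accuracy while any $n^c$ of them are independent of it. They recover the tree for a class of complete trees of large arity with one common transition matrix. On a known tree, Mei~\cite{Mei} proves statistical guarantees for positive models, and Ren et al.~\cite{RDKL} give an efficient layerwise algorithm for random hierarchy models. Other results use stronger access to the model. Hidden Markov models with a known order can be learned from conditional queries~\cite{KKMZ,LM}, and the topology of a tree tensor network can be learned from quantum copies when every wrong merge violates a rank test by a margin~\cite{Cohen}. We know of no earlier algorithm that learns all noisy latent trees of unknown structure from ordinary samples in time $2^{o(n)}$.

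We show that the barrier does not survive. For any fixed alphabet size, degree bound and noise level, every model can be learned to accuracy $\epsilon$ in time
\[ \exp\exp\Bigl(O\bigl(\sqrt{\log n\cdot\log\log(n/\epsilon)}\bigr)\Bigr). \]
The tree is then recovered under the flattening criterion of phylogenetics~\cite{Eriksson,AR}, applied to the distribution of all the leaves. No small set of leaves has to be informative about the deep structure.

The main difficulty is that the distribution, or a marginal met along the way, may be consistent with exponentially many trees. The algorithm therefore never commits to one. For each edge it finds, within a list of candidates, a set of leaves that lies entirely below the edge and carries most of the information crossing it. These sets give crude estimates of the belief propagation messages. Estimates for disjoint subtrees use disjoint leaves, so their errors multiply, and a regression on products of the estimates removes the errors.

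The grouping step descends from recursive grouping~\cite{CTAW,ACHKSZ}. We also use cross approximation and maximal volume~\cite{GT}, the elliptical potential argument~\cite{DHK}, the Efron--Stein decomposition~\cite{ES}, and the cutwidth bound for Glauber dynamics~\cite{BKMP}. Our variance inequality is close in spirit to signal decay in noisy formulas~\cite{EvS}.

The result has limitations. The hypothesis can be evaluated and sampled, but it is not itself a latent tree. The constants are large and we make no claim of practicality. Finally, the lower bound we know is only $n^{\Omega(\log n)}$, for statistical query algorithms, and we have not determined whether quasi-polynomial time suffices.

\section{Preliminaries}

\subsection{Latent variable tree models}

Let $\Tree$ be a tree with leaves $1,\dots,n$ and no nodes of degree two. Each node $v$ carries a variable $h_v$, and the joint distribution is Markov with respect to $\Tree$. The leaf variables are also written $x_1,\dots,x_n$. Their law is $P$, and $P_Y$ is the marginal on a set $Y$ of leaves. Removing an edge divides the leaves into two sets, which form a \emph{split} of $\Tree$. An edge \emph{cuts} a set of leaves if the set meets both sides.

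We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the total mass of a signed or vector measure, and $\|\cdot\|_2$ for the norm of $L^2(P)$. A distribution is \emph{explicit} if it is given by a program computing the law of each coordinate given the earlier ones. An explicit distribution can be evaluated and sampled. Time is counted in arithmetic operations.

\subsection{Structural and distributional assumptions}

\begin{condition}[Bounded size]\label{cond:size}
Every variable takes at most $k$ values, and every node has at most $\Delta$ neighbors.
\end{condition}

\begin{condition}[Noise]\label{cond:noise}
For adjacent nodes $u,v$ and all values $a,a'$, we have $\Pr[h_v=a'\mid h_u=a]\ge\delta$.
\end{condition}

A directed model whose root and transition probabilities are at least $\sqrt\delta$ satisfies Condition~\ref{cond:noise}, by Bayes' rule. The transition matrices may differ from edge to edge and may have any rank. Both conditions pass to the model induced on any subset of the leaves.

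Throughout, $k,\Delta,\delta$ are fixed and $n$ is large. The letters $C,c$ denote positive constants depending only on $k,\Delta,\delta$. We fix the parameters
\[ s_0=\log^4n,\qquad \sigma=\log^{-5}n,\qquad q=\log^6n,\qquad s=\log^{12}n, \]
and keep the same values when working with a subset of the leaves. A step succeeds \emph{with high probability} if its failure probability can be reduced to any $\eta$ at the cost of a factor $\poly\log(1/\eta)$.

\subsection{Messages and marginals}

Root the tree at a leaf. For any other node $v$, let $\bar v$ be its parent and $B_v$ the set of leaves below it. For $Y\subseteq B_v$ define the vector measure and the \emph{message}
\[ P^v_Y(x_Y)=\bigl(\Pr[x_Y\mid h_{\bar v}=a]\bigr)_a,\qquad f^v_Y=P^v_Y/P_Y,\qquad f_v=f^v_{B_v}. \]
The entries of $P^v_Y$ are within a factor $\delta$ of one another, and $P_Y$ is an average of them. So messages lie in the box $\Cube=[\delta,1/\delta]^k$ (with fewer coordinates if $h_{\bar v}$ takes fewer values). By Bayes' rule, $f^v_Y=\E[f_v\mid x_Y]$.

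Let $v_1,\dots,v_b$ be proper descendants of $u$, none below another. We call them \emph{ports}. Define the multilinear maps
\[ F(g_1,\dots,g_b)_a=\E\Bigl[\prod_i g_i(h_{\bar v_i})\Bigm|h_{\bar u}=a\Bigr],\qquad \bar F(g_1,\dots,g_b)=\E\prod_i g_i(h_{\bar v_i}). \]
If $Y_i\subseteq B_{v_i}$, $Y=\bigcup_iY_i$ and $g_i=f^{v_i}_{Y_i}$, the Markov property gives
\begin{equation}\label{eq:bp}
P^u_Y=F(g)\prod_iP_{Y_i},\qquad P_Y=\bar F(g)\prod_iP_{Y_i},\qquad f^u_Y=F(g)/\bar F(g).
\end{equation}
The map $F/\bar F$ sends $\Cube^b$ to $\Cube$. It is $C$-Lipschitz in each argument, since $F$ and $\bar F$ have nonnegative coefficients.

We use three more facts. For a function $g$ of $x_{B_u}$, put $|g|_u=|\E[gf_u]|$. This is the length of the vector $(\E[g\mid h_{\bar u}=a])_a$.
\begin{enumerate}
\item[(F1)] If $Y\subseteq B_v$ and all of $B_v\setminus Y$ is at distance at least $D$ from $v$, then $|f_v-f^v_Y|\le Cne^{-cD}$. Indeed, deleting one leaf moves the message above it by at most $C$ in Hilbert's projective metric, and each further edge contracts this metric by a constant factor~\cite{Birkhoff}.
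\item[(F2)] Let $g,g'$ be functions of disjoint sets $B_u,B_{u'}$, with $u,u'$ at distance at least $D$. Then $|\Cov(g,g')|\le Ce^{-cD}|g|_u|g'|_{u'}$, because each edge shrinks the oscillation of a function by a factor $1-\delta$.
\item[(F3)] If a signed measure $\mu$ on a product of two finite sets has rank at most $r$, then $\mu(g\otimes g')\ge\|\mu\|_1/r$ for some $g,g'$ bounded by $1$. To see this, expand the columns of $\mu$ in an Auerbach basis of their span in $\ell^1$.
\end{enumerate}

An accurate explicit distribution gives access to all marginals.

\begin{lemma}[Marginals]\label{lem:marg}
Let $A$ be a set of leaves and let $Q$ be explicit with $\|P_A-Q\|_1\le(\tau/n)^C$. With high probability one can construct conditional distributions $\tilde P(x_j\mid x_Y)$, for all $Y\subseteq A$ and $j\in A\setminus Y$, such that $\E\|\tilde P(\cdot\mid x_Y)-P(\cdot\mid x_Y)\|_1\le\tau$. Each evaluation takes $\poly(n/\tau)$ operations and calls to $Q$.
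\end{lemma}

Chaining these conditionals approximates every marginal within $n\tau$. Unless stated otherwise we use the lemma with $\tau=\exp(-\log^8n)$, for which $\|P_A-Q\|_1\le\exp(-\log^9n)$ is enough.

\section{Seeded determinant tests}\label{sec:test}

In this section $A$ is a set of leaves whose marginals are available through Lemma~\ref{lem:marg}. The tree is the one induced on $A$ and one more leaf, which is the root.

A \emph{seed} of order $r$ consists of two disjoint sets $A_0,A_1\subseteq A$ and functions $\phi(x_{A_0}),\psi(x_{A_1})\in[-1,1]^r$ such that $M=\E[\phi\psi^\top]$ has $|\det M|\ge\theta_r$. Here $\theta_0=1$ and $\theta_{r+1}=(\theta_rn^{-q})^4$. We only use $r\le k$, so $\|M^{-1}\|\le n^{Cq}$. For disjoint sets $L,R\subseteq A$ and functions $g(x_L),g'(x_R)$, define the residual
\begin{equation}\label{eq:res}
\operatorname{Res}(g,g')=\E[gg']-\E[g\psi]^\top M^{-1}\E[\phi g']
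=\frac{1}{\det M}\det\begin{pmatrix}M&\E[\phi g']\\ \E[g\psi]^\top&\E[gg']\end{pmatrix}.
\end{equation}
This is the integral of $g\otimes g'$ against the signed measure
\[ P_{L\cup R}-\bigl(\E[\psi\mid x_L]^\top M^{-1}\E[\phi\mid x_R]\bigr)P_L\otimes P_R. \]
Let $d(L,R)$ be the total mass of this measure. It is small when the seed accounts for all the dependence between $L$ and $R$.

The \emph{determinant test} estimates $d(L,R)$ within $n^{-q}/4$. It estimates $M$ and the two conditional expectations by sampling. It then estimates the total mass by sampling from the average of the approximations to $P_{L\cup R}$ and $P_L\otimes P_R$. All integrands are bounded by $n^{Cq}$, so $n^{Cq}$ draws suffice, and the error from Lemma~\ref{lem:marg} is far below the required accuracy.

\begin{algorithm}[h]
\caption{$\Group$ with a given seed.}\label{alg:group}
\begin{algorithmic}[1]
\STATE Start with the partition of $A$ into singleton \emph{blocks}.
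\WHILE{some family of between $2$ and $s$ blocks, with $m$ leaves in total, has estimated $d(L,R)>\frac34m^{-q}$ for every ordered division $(L,R)$ into two nonempty subfamilies}
\STATE Merge that family into one block.
\ENDWHILE
\STATE Return the partition.
\end{algorithmic}
\end{algorithm}

With high probability Algorithm~\ref{alg:group} has the following two properties.
\begin{enumerate}
\item[(G1)] Every division of a merged family with $m$ leaves has $d(L,R)>m^{-q}/2$.
\item[(G2)] Every family of between $2$ and $s$ final blocks, with $m$ leaves, has a division with $d(L,R)\le m^{-q}$.
\end{enumerate}

\subsection{Properties of the grouping procedure}

\thirdlevel{Reliability:}
Suppose the two halves of the seed lie on opposite sides of an edge. By~\eqref{eq:res}, a merge across that edge exhibits a seed of higher order. This can happen at most $k$ times, which leads to the following lemma.

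\begin{lemma}[Reliability]\label{lem:rel}
With $\exp(\log^Cn)$ operations and calls to $Q$, one can compute a list of outputs of $\Group$ such that, with high probability, each set $B_v$ is a union of blocks of some listed partition.
\end{lemma}

\thirdlevel{Agreement with the other edges:}
A partition that respects one edge need not respect the others. Because the threshold $m^{-q}$ falls steeply with $m$, it nearly does.

\begin{lemma}[Few cut blocks]\label{lem:few}
In any output of $\Group$, each edge cuts at most $C\log^2n$ blocks.
\end{lemma}

\thirdlevel{Remaining dependence:}
Call a node $u$ \emph{free} for a partition if every family of between $2$ and $s_0$ blocks meeting $B_u$ can be divided into two nonempty subfamilies whose leaves in $B_u$, denoted $L$ and $R$, satisfy
\begin{equation}\label{eq:free}
\bigl\|P_{L\cup R}-P_L\otimes P_R-(P^u_L)^\top\Theta P^u_R\bigr\|_1\le2^{-q/30}\quad\text{for some matrix $\Theta$ with }\|\Theta\|\le\sigma.
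\end{equation}
Thus the dependence between $L$ and $R$ is small relative to what each says about $h_{\bar u}$. The inequality persists when $L$ and $R$ are replaced by subsets.

\begin{lemma}[Few dependent places]\label{lem:free}
For any output of $\Group$, a set of non-free nodes, none below another, has at most $\log^Cn$ elements.
\end{lemma}

\section{The Seeded Recursive Grouping algorithm}

The algorithm learns the law of each leaf given the earlier ones. Set
\[ \epsilon_0=\tfrac1n\min\{\epsilon,e^{-\log^9n}\},\qquad\lambda=\log(1/\epsilon_0),\qquad\beta=\exp\sqrt{\log n\cdot\log\lambda}. \]

Its regressions use the following \emph{features}. Let $J_1,\dots,J_b$ be disjoint sets of leaves with union $U$. Let $\tilde\rho_i$ be the estimate of $\rho_i=P_U/(P_{J_i}P_{U\setminus J_i})$ given by Lemma~\ref{lem:marg}, clipped to $[0,1/\delta]$. For each $i$ choose $k$ sample configurations $z^1,\dots,z^k$ of $U\setminus J_i$, called \emph{anchors}. Let $c_i(x_{J_i})$ be the vector $(\tilde\rho_i(x_{J_i},z^j))_{j\le k}$ rounded to multiples of $2^{-q}$. If $J_i$ is a single leaf, let $c_i$ be the value of that leaf instead. The feature is the tuple $(c_1,\dots,c_b)$. The value of any one leaf also counts as a feature.

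\begin{algorithm}[h]
\caption{Seeded Recursive Grouping, $\Learn(V)$, for a set $V$ of leaves.}\label{alg:learn}
\begin{algorithmic}[1]
\FOR{each leaf $y\in V$ in turn}
\STATE Let $A$ be the set of earlier leaves and $Q$ the product of the conditionals learned so far.
\STATE Using $Q$, compute the partitions of Lemma~\ref{lem:rel}. Let $\mathcal J$ consist of the singletons and of all unions of at most $\beta^C$ blocks from one partition.
\STATE For every choice of at most $\beta^C$ disjoint sets from $\mathcal J$ whose union $U$ has $|U|\le|A|/2$, call $\Learn(U)$. From its output form the features for all choices of anchors in a pool of $2^{Cq}$ samples.
\STATE Fit the law of $x_y$ given $x_A$ by least squares on fresh samples, over the span of all functions of at most $\beta^C$ features.
\ENDFOR
\STATE Return the product of the fitted conditionals.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
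Suppose the model satisfies Conditions~\ref{cond:size} and~\ref{cond:noise}, and let $2^{-n}\le\epsilon<1$. Given $k,\Delta,\delta,\epsilon$ and independent samples from $P$, Algorithm~\ref{alg:learn} returns an explicit distribution $Q$ such that $\|P-Q\|_1\le\epsilon$ with probability at least $1-1/n$. The number of samples, the running time, and the time to evaluate or sample $Q$ are at most
\[ \mathcal T(n,\epsilon)=\exp\exp\Bigl(C\sqrt{\log n\cdot\log\log(n/\epsilon)}\Bigr). \]
\end{theorem}

The bound is $2^{n^{o(1)}}$ whenever $\log(1/\epsilon)=n^{o(1)}$.

Call a bipartition of the leaves \emph{$\gamma$-plausible} if $P$, written as a matrix indexed by the two sides, is within $\gamma$ of a matrix of rank at most $k$ in the norm $\|\cdot\|_1$. Every split of $\Tree$ is plausible.

\begin{corollary}[Tree structure]\label{cor:tree}
Let $\gamma\ge2^{-\sqrt n}$, and let $H$ be the number of $\gamma$-plausible bipartitions. In time $\mathcal T(n,\gamma)H^C$ one can output, with probability at least $1-2/n$, a list of $\gamma$-plausible bipartitions that contains every split of $\Tree$. In particular, if only the splits are $\gamma$-plausible, then $\Tree$ is recovered exactly.
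\end{corollary}

Polynomial time is unlikely to be possible, because noise leaves room for short parities. The following is the standard argument of~\cite{BFJKMR}.

\begin{proposition}\label{prop:sq}
For $k=4$, $\Delta=3$, $\delta=1/8$ and $\epsilon=1/n$, every statistical query algorithm for the task of Theorem~\ref{thm:main} needs $n^{\Omega(\log n)}$ queries or tolerance $n^{-\Omega(\log n)}$.
\end{proposition}

\appendix

\section{Estimates from an explicit distribution}

\subsection{Proof of Lemma~\ref{lem:marg}}

Let $P'$ be $P_A$ conditioned on the values of some leaves. We first show that Glauber dynamics for $P'$ has spectral gap at least $n^{-C}$.

Order the leaves by a depth-first search that visits larger subtrees first. Each prefix is then separated from the remaining leaves by at most $\Delta\log_2n+1$ edges. Replacing the transition matrices on these edges by uniform ones makes the two parts independent, and changes every probability by a factor of at most $n^C$.

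Now let $x,x'$ be independent samples from $P'$, and let $z^t$ agree with $x'$ on the first $t$ leaves and with $x$ elsewhere. By the previous paragraph the law of $z^t$ is at most $n^CP'$. Also $\Var g\le n\sum_t\E(g(z^t)-g(z^{t-1}))^2$, and each single-leaf update has conditional probability at least $\delta$. This gives the gap. All configurations have probability at least $\delta^n$, so after $n^C\log(1/\tau)$ steps the law of the chain is within a factor $1\pm\tau/4$ of $P'$ pointwise.

To sample given $x_Y$, start from a sample of $P_A$. For each leaf of $Y$ in turn, overwrite it with the prescribed value, pin it, and run the dynamics on the unpinned leaves. At all times the law is at most $2/\delta$ times the current conditional law. Averaged over $x_Y\sim P_Y$, every visited configuration therefore has law at most $(2/\delta)P_A$.

Run this procedure with $Q$ in place of $P_A$. Under $P_A$, the single-leaf conditionals of $Q$ and $P_A$ differ by at most $2\|P_A-Q\|_1$ on average. A step-by-step coupling shows that the two outputs differ by at most $\tau/4$, on average over $x_Y$. Let $\tilde P(\cdot\mid x_Y)$ be the empirical law of $x_j$ over $\poly(n/\tau)$ runs, with the random bits fixed once. By Hoeffding's inequality and a union bound, the sampling error is at most $\tau/4$ for all of the at most $n(k+1)^n$ arguments. \qed

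\subsection{Anchors}

\begin{lemma}\label{lem:anchor}
Let $Y,Z$ lie on opposite sides of an edge, and let $\rho=P_{Y\cup Z}/(P_YP_Z)$. Among $m=\lceil C\tau^{-2}\rceil$ samples of $x_Z$ there are, with probability at least $0.9$, samples $z^1,\dots,z^k$ with the following property. Outside a set of $z$ of probability $\tau$, the function $\rho(\cdot,z)$ is a combination of the $\rho(\cdot,z^j)$ with coefficients in $[-1,1]$.
\end{lemma}

\begin{proof}
The functions $\rho(\cdot,z)$ lie in a space of dimension at most $k$. Among the sampled ones choose a basis of their span with maximal volume, repeating an element if it has fewer than $k$ members. By Cramer's rule it represents all $m$ samples with coefficients in $[-1,1]$. The probability that some $k$ samples represent all the others, yet fail on a set of probability above $\tau$, is at most $m^k(1-\tau)^{m-k}\le0.1$.
\end{proof}

\section{Analysis of the determinant test}

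\subsection{Proof of Lemma~\ref{lem:rel}}

We explore a tree of seeds, starting from the empty seed of order $0$. At a seed of order $r$, run $\Group$ and list its output. If $r<k$, consider every division $(L,R)$ of every family merged during the run such that $A_0'=A_0\cup L$ and $A_1'=A_1\cup R$ are disjoint. Put $\rho=P_{A_0'\cup A_1'}/(P_{A_0'}P_{A_1'})$. Draw independent samples $x^1,\dots,x^{r+1}$ on $A_0'$ and $z^1,\dots,z^{r+1}$ on $A_1'$, and form
\[ \phi_a=\delta\rho(\cdot,z^a),\qquad\psi_a=\delta\rho(x^a,\cdot), \]
using the estimated marginals and clipping to $[0,1]$. Keep the result as a child seed if its estimated determinant is at least $2\theta_{r+1}$ in absolute value. Repeat the draw $n^{Cq}$ times. The whole search takes $\exp(\log^Cn)$ steps.

Fix $v$. Say that a seed \emph{fits} if $A_0\subseteq B_v$ and $A_1\cap B_v=\emptyset$. The empty seed fits. It suffices to show that a fitting seed either yields a partition respecting $B_v$, or has $r<k$ and a fitting child.

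Suppose some merge joins leaves inside and outside $B_v$, and take the first one. Its family divides into blocks $L$ inside $B_v$ and blocks $R$ outside. The residual measure on $L\times R$ has rank at most $2k$. By (G1), (F3) and~\eqref{eq:res}, there are $r+1$ functions on each of $A_0'$ and $A_1'$, bounded by $1$, whose cross moment matrix has determinant at least $\theta:=\theta_rn^{-q}/(4k)$ in absolute value. This matrix has rank at most $k$, so $r<k$.

Write $\rho=\sum_i\varsigma_iu_i\otimes w_i$ for the singular value decomposition under the product of the marginals. The determinant bound implies $\varsigma_1\cdots\varsigma_{r+1}\ge\theta$. For the exact functions $\phi,\psi$ we have
\[ \E[\phi_a\psi_{a'}]=\delta^2\sum_i\varsigma_i^3\,u_i(x^{a'})\,w_i(z^a). \]
By the Cauchy--Binet formula and orthonormality, the squared determinant of this matrix has mean at least $c\theta^6$ over the draw. It is also bounded by $C$. So the determinant is at least $c\theta^3$ in absolute value with probability at least $c\theta^6$.

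Since $\rho\in[\delta,1/\delta]$, the estimated functions have mean error at most $\exp(-c\log^8n)$, which is smaller than any fixed power of $\theta$. By Markov's inequality the same conclusion holds for them. As $c\theta^3\ge3\theta_{r+1}$, a fitting child is kept with high probability. \qed

\subsection{Triangular systems}

\begin{lemma}\label{lem:tri}
Let $\xi_t,\xi_t'\in\R^d$, for $t=1,\dots,m$, have length at most $\Lambda$. Suppose $|\langle\xi_t,\xi_t'\rangle|\ge1$ for all $t$, and $|\langle\xi_t,\xi'_{t'}\rangle|\le\gamma$ for $t<t'$. Then $(m\gamma^2)^{-m}\le(1+m\Lambda^4/\gamma^2)^d$.
\end{lemma}

\begin{proof}
Let $V_t=\gamma^2\Lambda^{-2}I+\sum_{i<t}\xi_i\xi_i^\top$. Then $\xi_t'^\top V_t\xi_t'\le m\gamma^2$, so $\xi_t^\top V_t^{-1}\xi_t\ge1/(m\gamma^2)$ by Cauchy--Schwarz. Hence $\det V_{t+1}\ge\det V_t/(m\gamma^2)$. Finally, $V_{m+1}\preceq(1+m\Lambda^4/\gamma^2)V_1$.
\end{proof}

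Applying (G2) recursively to a family of at most $s$ final blocks produces an ordered binary tree of divisions. We call it a \emph{division tree} of the family.

\subsection{Proof of Lemma~\ref{lem:few}}

Fix the edge above a node $u$, and a block $G$ that it cuts. Among the blocks formed on the way to $G$, take a minimal one that is cut. It was merged from uncut blocks. By (G1) and (F3) there are functions $g$ on $G\cap B_u$ and $g'$ on $G\setminus B_u$, bounded by $1$, with $|\operatorname{Res}(g,g')|\ge|G|^{-q}/(4k)$.

Suppose $m\le s$ cut blocks have sizes in an interval $[\ell,3\ell/2]$. Number them from left to right in a division tree, and let $g_t,g_t'$ be their functions. For $t<t'$, the two blocks lie on the left and right sides of a division with at least $2\ell$ leaves. Therefore
\[ |\operatorname{Res}(g_t,g_t')|\ge(3\ell/2)^{-q}/(4k),\qquad|\operatorname{Res}(g_t,g'_{t'})|\le(2\ell)^{-q}. \]
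Every $g_t$ is conditionally independent of every $g'_{t'}$ given $h_{\bar u}$. So $\operatorname{Res}(g_t,g'_{t'})$ is an inner product of vectors in $\R^{2k}$ of length at most $n^{Cq}$. After rescaling, Lemma~\ref{lem:tri} applies with $\gamma=4k(3/4)^q$ and $\Lambda=n^{Cq}$. It gives $e^{cqm}\le n^{Cq}$, so $m\le C\log n$. This is less than $s$, so it bounds the number of cut blocks with sizes in the interval. There are $O(\log n)$ intervals. \qed

\subsection{Proof of Lemma~\ref{lem:free}}

Put $\tau=2^{-q/4}$. We first give a sufficient condition for~\eqref{eq:free}.

\thirdlevel{Claim.} \emph{Let $L,R\subseteq B_u$ be disjoint with $d(L,R)\le2^{-q}$. If
\begin{equation}\label{eq:cov}
|\Cov(g,g')|\le\tfrac{\sigma}{2k}|g|_u|g'|_u+\tau
\end{equation}
for all $g(x_L)$ and $g'(x_R)$ bounded by $1$, then~\eqref{eq:free} holds.}

\medskip
To prove it, let $\vartheta=\tau^{1/3}$. Let $(\lambda_i,e_i)$ be the eigenpairs of $\E[f^u_L(f^u_L)^\top]$ with $\lambda_i\ge\vartheta$. The functions $\chi_i=\langle e_i,f^u_L\rangle/\sqrt{\lambda_i}$ are orthonormal, are bounded by $C/\sqrt\vartheta$, and have $|\chi_i|_u=\sqrt{\lambda_i}$. Let $\Pi$ be the orthogonal projection onto their span. Define the primed objects on $R$ in the same way, and set
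\[ \Theta=\sum_{i,j}\frac{\Cov(\chi_i,\chi_j')}{\sqrt{\lambda_i\lambda_j'}}\,e_ie_j'^\top. \]
By~\eqref{eq:cov}, each coefficient is at most $\sigma/(2k)+C\tau/\vartheta^2$ in absolute value, so $\|\Theta\|\le\sigma$.

The measure in~\eqref{eq:free} integrates $g\otimes g'$ to $\Cov(g,g')-\Cov(\Pi g,\Pi'g')$. For $g$ bounded by $1$ we have $|g-\Pi g|_u\le\sqrt\vartheta$, and likewise for $g'$. So~\eqref{eq:cov} bounds this difference by $C\sqrt\vartheta+C\tau/\vartheta\le C2^{-q/24}$. The measure is within $2^{-q}$ of one of rank at most $2k+1$. Fact (F3) now proves the claim.

\medskip
Let $m=\lceil C'q\log n\rceil$ and $D=\lceil C''\log\log n\rceil$, where $C'$ and then $C''$ are large. If the set in the lemma has more than $m\Delta^{D+1}$ elements, it contains nodes $u_1,\dots,u_m$ at mutual distance at least $D$. For each $t$ take a family of at most $s_0$ blocks showing that $u_t$ is not free. These families have at most $ms_0\le s$ blocks in total, so their union has a division tree.

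Consider the first division in this tree that separates the $t$-th family. It divides the leaves of that family in $B_{u_t}$ into sets $L_t,R_t$ with $d(L_t,R_t)\le2^{-q}$. By the claim there are $g_t$ on $L_t$ and $g_t'$ on $R_t$ violating~\eqref{eq:cov}.

Number the $u_t$ by the in-order position of these divisions. If $t\le t'$, the lowest common ancestor of the two divisions has $L_t$ on its left and $R_{t'}$ on its right. Hence
\[ \bigl|\Cov(g_t,g'_{t'})-\bigl(\E[g_t\psi]^\top M^{-1}\E[\phi g'_{t'}]-\E g_t\,\E g'_{t'}\bigr)\bigr|\le2^{-q}\qquad(t\le t'). \]
Let $a_t=|g_t|_{u_t}+c\tau$ and $a_t'=|g_t'|_{u_t}+c\tau$ with $c$ small. Then $|\Cov(g_t,g_t')|\ge\sigma a_ta_t'/(2k)$. By (F2), $|\Cov(g_t,g'_{t'})|\le Ce^{-cD}a_ta'_{t'}$ for $t\ne t'$. Since $a_ta'_{t'}\ge c2^{-q/2}$, the vectors
\[ \xi_t=\frac1{a_t}\bigl(\E[g_t\psi],-\E g_t\bigr),\qquad\xi_t'=\frac{4k}{\sigma a_t'}\bigl(M^{-1}\E[\phi g_t'],\E g_t'\bigr) \]
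satisfy Lemma~\ref{lem:tri} with $\gamma=1/(2\sqrt m)$ and $\Lambda=n^{Cq}$. So $4^m\le n^{Cq}$, which is false for large $C'$. \qed

\section{Analysis of Seeded Recursive Grouping}

\subsection{Overview}

The proof of Theorem~\ref{thm:main} has four steps.
\begin{enumerate}
\item Perturbations that leave the likelihood nearly unchanged have little effect on a distant message (Lemma~\ref{lem:var}).
\item Consequently, the message of a subtree of free nodes is nearly determined by a few blocks (Proposition~\ref{prop:local}). With Section~\ref{sec:test}, this shows that each $f_v$ is nearly determined by a listed set inside $B_v$ (Lemma~\ref{lem:inner}).
\item A second use of the same proposition shows that $f_v$ is close to a function of one feature (Lemma~\ref{lem:feat}).
\item Products of these crude approximations approximate the top message to very high accuracy (Lemma~\ref{lem:correct}). So errors do not grow from one leaf to the next.
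\end{enumerate}

The first two steps are needed for slightly more general models. Call a rooted model \emph{regular} if it has degree at most $\Delta$, every node with a child takes at most $k$ values, each with probability at least $\delta$, and
\[ \Pr[h_v=x\mid h_{\bar v}=a]\ge\delta\Pr[h_v=x\mid h_{\bar v}=a']\quad\text{for all }v,x,a,a'. \]
The leaves may have arbitrary finite alphabets. Messages still lie in $\Cube$ and satisfy~\eqref{eq:bp}.

\subsection{A variance inequality}

\begin{lemma}\label{lem:var}
In a regular model, take ports within distance $j$ of $u$. Let the $g_v$ be independent random vectors in $[\delta/2,2/\delta]^k$, constant unless $v$ is at distance exactly $j$. Then
\[ \E|F(g)-F(\E g)|^2\le\omega_j\bar F(\E g)^2+C_j\Var\bar F(g),\qquad\omega_j=3\delta^{-2}(1+\delta^2/2)^{-2j}. \]
\end{lemma}

\begin{proof}
The idea is to undo a little of the noise on every edge. Let $z=1+\delta^2/2$. Call $u$ and the nodes strictly between $u$ and the ports \emph{inner} nodes. For an inner node $w$, let $F_w$ be the map $F$ for $w$ and the ports below it. Then $F_w=M_w\prod_{w'}F_{w'}$. Here $M_w$ is the transition matrix from $\bar w$ to $w$, the product is entrywise over the children, and $F_v=g_v$ at a port.

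For a set $J$ of ports, let $F_w^J$ and $\bar F^J$ be the values obtained by inserting $g_v-\E g_v$ for $v\in J$ and $\E g_v$ elsewhere. Different sets $J$ give orthogonal random variables. Let $\ell_w(J)$ count the inner nodes on the paths from $w$ to $J$. Define
\[ \tilde F_w=\sum_Jz^{\ell_w(J)}F_w^J,\qquad\hat F_w=M_w\prod_{w'}\tilde F_{w'}=F_w^\emptyset+\sum_{J\ne\emptyset}z^{\ell_w(J)-1}F_w^J, \]
where $J$ ranges over sets of ports below $w$, and $\tilde F_v=g_v$ at a port. Thus $\tilde F_w=z\hat F_w-(z-1)F_w^\emptyset$.

Let $\mathcal G$ be the event that $\sum_{J\ne\emptyset}z^{\ell_u(J)}|\bar F^J|\le\bar F^\emptyset/2$. By Markov's inequality it fails with probability at most $C_j\Var\bar F(g)$. We show by induction from the ports that $\tilde F_w\ge0$ on $\mathcal G$.

If this holds at the children of $w$, then $\hat F_w$ is nonnegative, with entries within a factor $\delta$ of one another. The same is true of $F_w^\emptyset$. There is a nonnegative vector $o_w$ such that $\bar F^J=\langle o_w,F_w^J\rangle$ for every $J$ below $w$. So on $\mathcal G$ we have $\langle o_w,\hat F_w\rangle\ge\langle o_w,F_w^\emptyset\rangle/2$. Some entry of $\hat F_w$ is therefore at least half the matching entry of $F_w^\emptyset$. It follows that $\hat F_w\ge(\delta^2/2)F_w^\emptyset$ entrywise, and hence $\tilde F_w\ge0$.

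On $\mathcal G$, the average of $\tilde F_u$ under the law of $h_{\bar u}$ is at most $3\bar F^\emptyset/2$. Since $\tilde F_u\ge0$, this gives $|\tilde F_u|\le3\bar F^\emptyset/(2\delta)$. Off $\mathcal G$ we have $|\tilde F_u|\le C_j$. Every nonzero term with $J\ne\emptyset$ has $\ell_u(J)\ge j$. By orthogonality, $z^{2j}\E|F(g)-F(\E g)|^2\le\E|\tilde F_u|^2$, and the lemma follows.
\end{proof}

\subsection{Locality in free subtrees}

\begin{proposition}\label{prop:local}
In a regular model, suppose the subtree of $u$ has at most $n$ leaves and depth $O(\log n)$. Fix a partition of the leaves such that each edge cuts $O(\log^2n)$ blocks and every node of the subtree is free. Call a block \emph{near} if it contains a leaf, or is cut by an edge, within distance $j$ below $u$. Let $J$ be the set of leaves of $B_u$ in near blocks. Then $\|f_u-f^u_J\|_2\le Ce^{-cj}$.
\end{proposition}

\begin{proof}
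Put $\kappa=\delta^4/4$, and fix a constant $j_0$ such that $\omega=\omega_{j_0}\le\kappa/13$. Give $u$ as ports its hidden descendants at distance $j_0$ and its leaves within distance $j_0$. Do the same recursively at each hidden port. Until Step 5, $u$ denotes any node reached in this way. It has at most $b=\Delta^{j_0}$ ports.

\thirdlevel{Notation.}
A block is \emph{ordinary for $u$} if it is contained in $B_v$ for a hidden port $v$. Let $Z_u$ be the set of leaves of $B_u$ outside ordinary blocks. For a leaf $v$ put $Z_v=\{v\}$, with no ordinary blocks. The set $U=\bigcup_vZ_v$, a union over the ports, consists of $Z_u$ together with the family $\mathcal N$ of blocks that are ordinary for $u$ but not for their port. It meets at most $p=O(\log^2n)$ blocks.

Let $d_u(G)=1$ for $G\in\mathcal N$, and $d_u(G)=d_v(G)+1$ if $G$ is ordinary for the port $v$. For a family $S$ of ordinary blocks put
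\[ w_u(S)=(1+1/p)^{|S|}\,2^{\max_{G\in S}d_u(G)},\qquad w_u(\emptyset)=1. \]
These weights satisfy $w_u(S\cup S')\le w_u(S)w_u(S')$.

Let $\nu_S=\bigotimes_{G\in S}P_G$. Let $E_G$ be the operator on measures that sums out $x_G$ and then multiplies by $P_G$. For $Z$ disjoint from the blocks of $S$, define
\[ P^u[Z;S]=\prod_{G\in S}(I-E_G)\,P^u_{Z\cup S},\qquad P[Z;S]=\prod_{G\in S}(I-E_G)\,P_{Z\cup S}. \]
We measure both by the $L^2$ norm of their density with respect to $P_Z\otimes\nu_S$. In such a norm the $E_G$ are commuting orthogonal projections.

\thirdlevel{Negligible errors.}
Densities may be large on sets of tiny mass, and the following convention discards those sets. Call a quantity \emph{negligible} if it is at most $n^{Cs_0}2^{-cq}$. Write $\mu\approx\mu'$ if $\|\mu-\mu'\|_1$ is negligible. Applying~\eqref{eq:free} repeatedly shows that every $Y\subseteq B_u$ meeting at most $s_0$ blocks satisfies
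\begin{equation}\label{eq:ind}
P_Y\approx(1+\varepsilon_Y)\bigotimes_GP_{G\cap Y}\quad\text{for a function $\varepsilon_Y$ with }\sup|\varepsilon_Y|\le C\sigma s_0=o(1).
\end{equation}
So each measure whose norm we take is, up to $\approx$, a function bounded by $n^{Cs_0}$ times its reference measure. \emph{Its norm means the $L^2$ norm of such a bounded version.} Two bounded versions are negligibly far apart in $L^1$, and hence in $L^2$. Marginalization, the operators $E_G$ and tensor products take bounded versions to bounded versions. Every sum below has at most $n^{Cs_0}$ terms, with weights at most $n^{Cs_0}$. The usual $L^2$ identities and inequalities therefore hold up to negligible terms, which we suppress. They do not accumulate in the induction, since each step ends with a constant amount of slack.

Let $T=\log^{3.5}n$. We prove by induction from the leaves that
\begin{equation}\label{eq:energy}
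\sum_{1\le|S|\le T}w_u(S)\,\|P^u[Z_u;S]\|^2\le\kappa,
\end{equation}
where $S$ ranges over families of ordinary blocks. Assume this at the ports. Let $\mathcal S$ consist of the families $S=\bigcup_vS_v$ in which each $S_v$ is ordinary for $v$ and $|S_v|\le T$. For $S\in\mathcal S$, the set $U\cup S$ meets at most $p+bT\le s_0$ blocks. Put
\[ w(S)=\prod_vw_v(S_v),\qquad\sfa(S)=\|P^u[U;S]\|,\qquad\sfm(S)=\|P[U;S]\|. \]
Let $e_v^{S_v}$ be the density of $P^v[Z_v;S_v]$, and let $g_v=e_v^\emptyset=f^v_{Z_v}$. Let $\E_0$ denote expectation with the ports independent, each under its reference measure. By~\eqref{eq:bp},
\begin{equation}\label{eq:am}
\sfa(S)^2=\E_0\frac{|F((e_v^{S_v})_v)|^2}{\bar F(g)},\qquad\sfm(S)^2=\E_0\frac{\bar F((e_v^{S_v})_v)^2}{\bar F(g)}.
\end{equation}
Multilinearity and the induction hypothesis give the crude bound $\sum_{S\in\mathcal S}w(S)\sfa(S)^2\le C$.

\thirdlevel{Step 1: the marginal has little weight.}
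For $U'\subseteq U$ let $\sfm(U';S)=\|P[U';S]\|$. Marginalization contracts norms, so $\sfm(U';S)\le\sfm(S)$, and the same holds for $\sfa$. Apply~\eqref{eq:free} to the blocks meeting $U'\cup S$, and then apply $\prod_{G\in S}(I-E_G)$. For the resulting division,
\[ \sfm(U';S)\le(1+C\sigma)\bigl(\sfm(U'_L;S_L)\,\sfm(U'_R;S_R)+\sigma\,\sfa(S_L)\,\sfa(S_R)\bigr). \]
The factor $1+C\sigma$ accounts for replacing $P_{U'}$ by $P_{U'_L}\otimes P_{U'_R}$. Note that $\sfm(\cdot\,;\emptyset)=1$ and $\sfa(\emptyset)\le C$.

Start with $U'=U$ and $S\ne\emptyset$. If all of $S$ falls on one side, repeat on that side, which meets fewer blocks of $U$. After at most $p$ repetitions, either $S$ is divided into nonempty families $S',S''$, or a single block $G$ remains and $\sfm(\emptyset;\{G\})=0$. Thus
\[ \sfm(S)\le2\,\sfm(S')\sfm(S'')+2\sigma\,\sfa(S')\sfa(S'')+Cp\sigma\,\sfa(S), \]
where the first two terms are absent if $|S|=1$. Let $\Gamma_i=\sum_{1\le|S|\le i}w(S)\sfm(S)^2$. The pair $(S',S'')$ determines $S$, so squaring and summing gives $\Gamma_{i+1}\le12\Gamma_i^2+Cp^2\sigma^2$. Since $\Gamma_0=0$, we conclude that
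\begin{equation}\label{eq:small}
\sum_{S\ne\emptyset}w(S)\,\sfm(S)^2=o(1).
\end{equation}

\thirdlevel{Step 2: the old blocks.}
Let $\Sigma_v=\delta^{-2}\sum_{1\le|S_v|\le T}w_v(S_v)\,\E_0[e_v^{S_v}(e_v^{S_v})^\top]$. Its trace is at most $\delta^2/4$. Let $t_v$ be a symmetric random vector with covariance $\Sigma_v$ and $|t_v|\le\delta/2$, independent of everything else. For example, take a unit eigenvector chosen with probability proportional to its eigenvalue, scale it by $\sqrt{\operatorname{tr}\Sigma_v}$, and give it a random sign.

Fix the set $I\ne\emptyset$ of ports with $S_v\ne\emptyset$. In~\eqref{eq:am}, replace $g_v$ in the denominator by an independent copy for each $v\in I$. This costs a factor of at most $\delta^{-2|I|}$. The expectation then depends on these ports' vectors $e_v^{S_v}$ only through their second moments. Summing over $S$ and then over $I$ gives
\[ \sum_{S\ne\emptyset}w(S)\,\sfa(S)^2\le\sum_{I\ne\emptyset}\E_0\frac{|F(t_I,g_{I^c})|^2}{\bar F(g)}=\E_0\frac{|F(g+t)-F(g)|^2}{\bar F(g)}. \]
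In the same way, $\E_0(\bar F(g+t)-\bar F(g))^2$ is at most $C$ times the sum in~\eqref{eq:small}. Apply Lemma~\ref{lem:var} to $g+t$ conditionally on $g$, and use $\E_0\bar F(g)=1$. We get
\begin{equation}\label{eq:old}
\sum_{S\ne\emptyset}w(S)\,\sfa(S)^2\le\omega+o(1).
\end{equation}

\thirdlevel{Step 3: the new blocks.}
Let $\bar g_v=f^v_{Z_u\cap B_v}=\E_0[g_v\mid x_{Z_u}]$, and let $\mu=\bigotimes_vP_{Z_v}$. At leaf ports $g_v=\bar g_v$. By~\eqref{eq:ind}, off a set of negligible mass, both $P_U/P_{Z_u}$ and $\prod_v(P_{Z_v}/P_{Z_u\cap B_v})$ equal $(1+o(1))\nu_{\mathcal N}$. There, by~\eqref{eq:bp},
\[ \bar F(g)=\bar F(\bar g)+o(1),\qquad P_{Z_u}\otimes\nu_{\mathcal N}=(\bar F(\bar g)+o(1))\mu, \]
\[ P^u_U-P^u_{Z_u}\otimes\nu_{\mathcal N}=(F(g)-F(\bar g)+o(1))\mu. \]
Apply Lemma~\ref{lem:var} to $g$ under $\mu$, conditionally on $x_{Z_u}$. With reference measure $P_{Z_u}\otimes\nu_{\mathcal N}$, it gives
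\begin{equation}\label{eq:new}
\|P^u_U-P^u_{Z_u}\otimes\nu_{\mathcal N}\|^2\le\omega+o(1).
\end{equation}

\thirdlevel{Step 4: closing the induction.}
For $S\in\mathcal S$,
\begin{equation}\label{eq:expand}
P^u[U;S]=\sum_{N\subseteq\mathcal N}P^u[Z_u;S\cup N]\otimes\nu_{\mathcal N\setminus N}.
\end{equation}
The terms are orthogonal with respect to $P_{Z_u}\otimes\nu_{\mathcal N}\otimes\nu_S$. By~\eqref{eq:ind}, changing to this reference measure alters norms by a factor $1+o(1)$. Also $w_u(S\cup N)\le2e\,w(S)$. So~\eqref{eq:old} and~\eqref{eq:new} yield
\begin{equation}\label{eq:all}
\sum_{S\in\mathcal S,\ N\subseteq\mathcal N,\ S\cup N\ne\emptyset}w_u(S\cup N)\,\|P^u[Z_u;S\cup N]\|^2\le12\omega+o(1).
\end{equation}
This sum includes every term of~\eqref{eq:energy}, which completes the induction.

\thirdlevel{Step 5: from few blocks to all blocks.}
Let $\hat P^u=\sum_{|S|\le T}P^u[Z_u;S]\otimes\nu_{S^c}$, where the complement is taken among the ordinary blocks. Let $\operatorname{err}_u=\|P^u_{B_u}-\hat P^u\|_1$, which is $0$ at leaves.

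We have $P^u_{B_u}=F((P^v_{B_v})_v)$. By~\eqref{eq:expand}, $F((\hat P^v)_v)-\hat P^u$ is a sum of orthogonal terms with $|S\cup N|>T$. By~\eqref{eq:all} its $L^2$ norm, and hence its total mass, is at most $(1+1/p)^{-T/2}$. So, as long as the errors at the ports are at most $1$,
\[ \operatorname{err}_u\le C\max_v\operatorname{err}_v+\exp(-c\log^{1.5}n). \]
The depth is $O(\log n)$, so $\operatorname{err}_u$ is smaller than every fixed power of $1/n$.

Now let $u$ be the original node. We may assume that $j_0\le j=O(\log n)$. Put $i=\lfloor j/j_0\rfloor-1$, and let $J'\subseteq J$ consist of $Z_u$ and the blocks with $d_u(G)\le i$. Let $E$ be the product of the $E_G$ over the other ordinary blocks. Then $\hat P^u-E\hat P^u$ consists of terms of weight at least $2^i$, so its mass is at most $2^{-i/2}$. As $E$ does not increase mass, $\|P^u_{B_u}-EP^u_{B_u}\|_1\le C2^{-i/2}$. Averaging over $h_{\bar u}$ gives the same bound for $P_{B_u}$. Since $EP^u_{B_u}=f^u_{J'}\,EP_{B_u}$, we obtain $\E|f_u-f^u_{J'}|\le C2^{-i/2}$. Messages are bounded, so the $L^2$ error is at most $C2^{-i/4}$. Conditioning on the larger set $J$ only reduces it.
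\end{proof}

\subsection{Features approximate messages}

Fix one iteration of Algorithm~\ref{alg:learn}, and assume that $\|P_A-Q\|_1\le n\epsilon_0$ and that the recursive calls are equally accurate. Root the tree induced on $A\cup\{y\}$ at $y$.

\begin{lemma}[Inner sets]\label{lem:inner}
Let $\zeta\ge n^{-O(1)}$. For each node $v$ there is a set $J\subseteq B_v$, a union of at most $(\zeta^{-1}\log n)^C$ blocks of one listed partition, such that $\|f_v-f^v_J\|_2\le\zeta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rel}, choose a partition in which $B_v$ is a union of blocks. Discard the leaves more than $C\log n$ below $v$, together with hidden nodes left without leaves. By (F1) this changes $f_v$ by at most $\zeta/2$. Freeness and Lemma~\ref{lem:few} are preserved.

Mark every remaining node that has a non-free node in its subtree. The lowest marked nodes are non-free and none lies below another. By Lemma~\ref{lem:free} and the depth bound, at most $\log^Cn$ nodes are marked. So there are at most $\log^Cn$ maximal unmarked nodes. Apply Proposition~\ref{prop:local} to each one that is not a leaf, with $j=C\log(\zeta^{-1}\log n)$. Keep each one that is a leaf.

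Let $J'$ be the union of the resulting sets. It meets at most $(\zeta^{-1}\log n)^C$ blocks. By~\eqref{eq:bp} and the Lipschitz bound, $\|f_v-f^v_{J'}\|_2\le\zeta$. Let $J$ be the union of the blocks meeting $J'$. Then $J'\subseteq J\subseteq B_v$.
\end{proof}

\begin{lemma}[Features]\label{lem:feat}
Let $\zeta=\beta^{-C_1}$ for any constant $C_1$, and let the constants in Algorithm~\ref{alg:learn} be large enough in terms of $C_1$. With high probability, each $v$ with $|B_v|\le|A|/2$ has a feature that depends only on $x_{B_v}$, and a function $g_v$ of that feature with values in $\Cube$, such that $\|f_v-g_v\|_2\le\zeta$.
\end{lemma}

\begin{proof}
For a leaf take $g_v=f_v$. Otherwise let $j=\lceil C\log(1/\zeta)\rceil$. Take as ports the hidden descendants of $v$ at distance $j+1$ and its leaves within that distance. There are $b\le\zeta^{-C}$ of them. For a leaf port $w$ put $J_w=\{w\}$. For a hidden port take $J_w\subseteq B_w$ from Lemma~\ref{lem:inner}, with accuracy $c\zeta/b$. The union $U\subseteq B_v$ is considered by the algorithm, and $\|f_v-f^v_U\|_2\le\zeta/2$ by the Lipschitz bound.

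For each hidden port choose anchors by Lemma~\ref{lem:anchor}, with $\tau=2^{-q}$. The estimate $\tilde\rho_w$ has mean error at most $\exp(-c\log^8n)$. By Markov's inequality, with probability at least $0.9$ its mean error is at most $2^{-q}$ at each of the $C4^q$ samples. Using several such batches makes both events hold in one of them with high probability.

Then $\rho_w$ is within $C2^{-q}$ of a function of $(c_w,x_{U\setminus J_w})$, in $L^1$ of the product of the marginals. So redrawing $x_{J_w}$ from its law given $c_w$ changes $P_U$ by at most $C2^{-q}$. Doing this at every port, and writing $\mathbf c=(c_w)_w$, gives
\[ \Bigl\|P_U-P(\mathbf c)\prod_wP(x_{J_w}\mid c_w)\Bigr\|_1\le Cn2^{-q}. \]
Outside a set of $\mathbf c$ of probability $Cn2^{-q/2}$, the conditional law of the $x_{J_w}$ is thus within $2^{-q/2}$ of a product.

Condition on such a $\mathbf c$, and regard each $x_{J_w}$ as one leaf attached to $\bar w$. This model is regular, with $\delta^{\Delta+1}$ in place of $\delta$: conditioning multiplies the ratios between rows of a transition matrix by at least $\delta$, and the evidence from each neighbor of a hidden node has likelihood ratios at least $\delta$. For the partition into single leaves, no block is cut, and every node is free with $\Theta=0$. The leaves within distance $j$ of $v$ are original leaves, so they are constant given $\mathbf c$.

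By Proposition~\ref{prop:local}, the message at $v$ in the conditioned model is within $Ce^{-cj}$ of the all-ones vector. That message is the entrywise quotient of $f^v_U$ by $g_v:=\E[f_v\mid\mathbf c]$. Averaging over $\mathbf c$ gives $\|f^v_U-g_v\|_2\le\zeta/2$.
\end{proof}

\subsection{Self-correction}

\begin{lemma}\label{lem:correct}
Let $C_1$ be large enough, and let the $g_v$ be as in Lemma~\ref{lem:feat}, with $g_v=f_v$ at leaves. For each value $a$, the function $\Pr[x_y=a\mid x_A]$ is within $\epsilon_0^2$ in $L^2(P)$ of a sum of functions, each depending on at most $\beta^C$ features.
\end{lemma}

\begin{proof}
The constants $C$ in this proof do not depend on $C_1$. If $u_0$ is the child of $y$, then $\Pr[x_y=a\mid x_A]=\Pr[x_y=a]\,(f_{u_0})_a$. So it suffices to approximate the coordinates of $f_{u_0}$.

Put $m=\lceil4\lambda\rceil$ and $D=\lceil Cm\rceil$. Give a hidden node $u$ as ports the maximal descendants $v$ within distance $D$ that have $|B_v|\le\max\{1,|B_u|/\beta\}$. At each depth at most $\beta$ nodes exceed this size. So there are $b\le\Delta\beta D\le\beta^C$ ports, and all other leaves of $B_u$ are at distance more than $D$. Let $u_0$ have level $0$, and let the ports of a node of level $\ell$ have level $\ell+1$. There are $t\le\log n/\log\beta+2$ levels. Since $\log\lambda\le C\log n$, the choice of $\beta$ gives
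\[ \lambda^t\le\beta^C,\qquad\beta^t\le n^C. \]
Every port is a leaf or has at most $|A|/2$ leaves, so it has an approximation $g_v$.

Let $T_\alpha$ denote the product Chebyshev polynomials on $\Cube$. The degree of $T_\alpha$ means its largest degree in one coordinate. We use three standard facts~\cite{Tref}. A polynomial $T_\alpha$ of degree at most $K$ is bounded by $1$ and is $CK^2$-Lipschitz on $\Cube$. It is bounded by $\exp(CK\sqrt\varrho)$ at complex points within distance $\varrho\le1$ of $\Cube$. A function of $d$ coordinates that is analytic and bounded by $\Lambda$ when each coordinate is within $\varrho$ of $[\delta,1/\delta]$ has Chebyshev coefficients at most $2^d\Lambda e^{-c\varrho\|\alpha\|_1}$.

Let $K_\ell=\lambda^{4\ell}\le\beta^C$. We prove the following by induction from the last level.
\begin{quote}
If $u$ has level $\ell$ and $T_\alpha$ has degree at most $K_\ell$, then $T_\alpha(f_u)$ is within $\eta_\ell$ in $L^2(P)$ of a sum of functions of at most $N_\ell$ features, all depending only on $x_{B_u}$.
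\end{quote}
Here $\eta_\ell=3\cdot2^{-m}+\beta^C\eta_{\ell+1}$ and $N_\ell=\beta^C+mN_{\ell+1}$, starting from $\eta=0$ and $N=1$. These recursions give $\eta_\ell\le n^C2^{-m}\le\zeta$ for all $\ell$, together with $\eta_0=o(\epsilon_0^2)$ and $N_0\le\beta^C$. So the statement at level $0$ proves the lemma. It is trivial at leaves.

Let $u$ be hidden. Write $K=K_\ell$, $K'=K_{\ell+1}$ and $\varphi=T_\alpha\circ(F/\bar F)$. By (F1), $T_\alpha(f_u)$ is within $2^{-m}$ of $\varphi((f_v)_v)$. For a set $I$ of ports define
\[ \varphi_I(\cdot)=\varphi(\cdot,g_{I^c}),\qquad\nabla_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\varphi_{I'}(f_{I'}). \]
Then $\varphi((f_v)_v)=\sum_I\nabla_I$. By~\eqref{eq:bp}, the joint law of the ports in $I$ is at most $\delta^{-|I|}$ times the product of their laws. So for any functions $\chi_v$ of $x_{B_v}$,
\begin{equation}\label{eq:prod}
\Bigl\|\prod_{v\in I}\chi_v\Bigr\|_2\le C^{|I|}\prod_{v\in I}\|\chi_v\|_2.
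\end{equation}
This is where we use that each $g_v$ depends only on leaves below $v$.

Move each argument in $I$ by a complex amount of size at most $c\varrho/|I|$ from a point of $\Cube$, where $\varrho\le1$. Each monomial of $F$ and $\bar F$ then changes by a relative amount $O(c\varrho)$. The coefficients are nonnegative, so $F/\bar F$ stays analytic and within $\varrho$ of $\Cube$. Hence $|\varphi_I|\le\exp(CK\sqrt\varrho)$ on this neighborhood.

\thirdlevel{Large sets.}
Cauchy's estimate with $\varrho=K^{-2}$ gives $|\nabla_I|\le(C|I|K^2)^{|I|}\prod_{v\in I}|f_v-g_v|$ for $I\ne\emptyset$. By~\eqref{eq:prod}, if $C_1$ is large,
\[ \sum_{|I|>m}\|\nabla_I\|_2\le\sum_{i>m}(Cb^2K^2\zeta)^i\le2^{-m}. \]

\thirdlevel{Small sets.}
For $|I|\le m$, expand $\varphi_I$ in Chebyshev polynomials. This gives
\begin{equation}\label{eq:cheb}
\nabla_I=\sum_{(\alpha_v)}\gamma_{(\alpha_v)}\prod_{v\in I}\bigl(T_{\alpha_v}(f_v)-T_{\alpha_v}(g_v)\bigr).
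\end{equation}
The coefficients are functions of the features of the $b$ ports. They are at most $2^{k|I|}$, since $|\varphi_I|\le1$ on the real box. Taking $\varrho=1$ above, they are also at most $2^{km}e^{CK}\exp(-c\sum_v\|\alpha_v\|_1/m)$. Drop all terms in which some $T_{\alpha_v}$ has degree above $K'$. Summed over all $I$, the error is at most
\[ (Cb)^m(Cm)^{km}e^{CK}e^{-cK'/m}\le2^{-m}, \]
because $K'=\lambda^4K$, $m=O(\lambda)$ and $\log(bm)=O(\lambda)$.

In the remaining terms, replace each $T_{\alpha_v}(f_v)$ by its approximation from the induction hypothesis. Before and after the replacement, each factor in~\eqref{eq:cheb} has norm at most $\xi:=CK'^2\zeta$. Replacing one factor at a time and using~\eqref{eq:prod}, the total error is at most
\[ \sum_{i\ge1}(CbK'^k)^i\,i\,\xi^{i-1}\eta_{\ell+1}\le\beta^C\eta_{\ell+1}, \]
provided $C_1$ is large enough that $CbK'^k\xi\le1/2$. Each resulting term depends on at most $b+mN_{\ell+1}$ features. This completes the induction.
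\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following bound~\cite[Theorem~11.3]{GKKW}. For a response in $[-1,1]$ and any linear space of functions of dimension $d$, least squares on $N$ samples, followed by clipping to $[-1,1]$, has expected squared $L^2$ error at most $Cd(1+\log N)/N$ plus $8$ times the squared distance from the regression function to the space.

Argue by induction on $|V|$, and within a call by induction on the leaves. Suppose every conditional learned so far has mean $\ell^1$ error at most $\epsilon_0$ under $P$. A sequential coupling gives $\|P_A-Q\|_1\le n\epsilon_0$, so Lemmas~\ref{lem:feat} and~\ref{lem:correct} apply.

There are at most $\exp(\beta^C)$ features, each with at most $\exp(\beta^C)$ values. The regression space therefore has dimension at most $\exp(\beta^C)$. With $\exp(\beta^C)$ samples, the fit to each $\Pr[x_y=a\mid x_A]$ has expected squared error $O(\epsilon_0^4)$. Repeating the fit and keeping the best on held-out samples gives $L^2$ error $O(\epsilon_0^2)$ with high probability. After projection onto the probability simplex, the new conditional has mean $\ell^1$ error at most $\epsilon_0$. This closes the induction, and the final error is at most $n\epsilon_0\le\epsilon$.

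For the running time, note that $Q$ is used only to choose the sets in $\mathcal J$. The fitted conditional calls only the outputs of recursive calls on sets of at most half the size. One call of $\Learn$ makes at most $\exp(\beta^C)$ recursive calls, evaluations and other operations. The recursion has depth at most $\log_2n$. So training and evaluation both take time $\exp(\beta^C\log n)$. Since $\log\lambda=O(\log\log(n/\epsilon))$, this is at most $\mathcal T(n,\epsilon)$. Making each randomized step fail with probability at most $1/n$ divided by the number of steps only changes the constant $C$. \qed

\subsection{Proof of Corollary~\ref{cor:tree}}

Apply Theorem~\ref{thm:main} with $\epsilon=(\gamma/n)^C$, and then Lemma~\ref{lem:marg}. To test a bipartition $(Y,Z)$, draw $\poly(1/\gamma)$ samples of $x_Z$. For every choice $z^1,\dots,z^k$ among them, estimate
\[ \E_z\min_{a\in[-1,1]^k}\Bigl\|\tilde P(x_Y\mid z)-\sum_ja_j\tilde P(x_Y\mid z^j)\Bigr\|_1 \]
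within $\gamma/8$. This is done by putting $a$ on a grid and sampling from the average of the $k+1$ distributions. Accept if some estimate is at most $\gamma/2$. Acceptance exhibits a matrix of rank at most $k$ within $\gamma$ of $P$. Every split is accepted with high probability, by Lemma~\ref{lem:anchor}.

Start a list with the singletons. Repeatedly test the unions of at most $\Delta-1$ disjoint listed sets against their complements, and add those accepted. The list never has more than $2H$ members. By induction from the leaves it comes to contain every $B_v$. A tree is determined by its splits, and it has fewer than $2n$ of them. \qed

\subsection{Proof of Proposition~\ref{prop:sq}}

Let $S$ be a set of $\lfloor c\log n\rfloor$ binary leaves, attached along a path of hidden nodes. Each hidden state consists of a bit and a running parity. The first state is uniform. With probability $1/2$ a transition draws a uniform state. Otherwise it draws a uniform bit and adds it to the parity. The first and last leaves of $S$ report the first and last parity, and the others report the bits added in between. Each report is flipped with probability $1/4$. The remaining leaves are uniform and independent.

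This model satisfies the conditions, and its law is $2^{-n}(1+\theta\chi_S)$, where $\chi_S$ is the parity character and $\theta\ge4^{-|S|}\ge n^{-1/2}$. By Parseval's identity, a query bounded by $1$ with tolerance $\tau$ can be answered with its mean under the uniform law for all but $\tau^{-2}$ sets $S$. Laws with different $S$ are at distance $\theta>2\epsilon$, so one output is correct for at most one $S$. There are $n^{\Omega(\log n)}$ choices of $S$, and choosing one at random gives the bound. \qed

\end{document}
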